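# What Finitely Many Spike-triggered Statistics Reveal About Neural Subunit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian stimulation, a nonzero spike-triggered average recovers the filter of a linear-nonlinear (LN) neuron whatever its nonlinearity. Convolutional spike-triggered covariance (STC) analysis extends moment-based estimation to LN-LN subunit models, but assumes quadratic subunits. Here we determine what remains possible when the subunit nonlinearity is unknown.

We show that, for Gaussian white noise and an exponential, soft-rectifying or logistic output, the moments up to any fixed order $r\ge2$ determine the span of the shifted filters and, locally, nothing else about the filters or pooling weights. This holds for generic convolutional parameters with sufficiently wide pooling, and generic subunit nonlinearities satisfying a growth condition.

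For rectifying outputs, and for exponential outputs with generic overcomplete banks, we prove a global result for any positive stimulus density. With generic filters and weights held fixed, the subunit nonlinearity alone can match any finite list of spike-triggered averages of any neuron whose positive rate depends on the same subspace. Finally, we identify an exception. For an exponential output and linearly independent, non-quadratic subunits, a reweighted STC estimator recovers the filters from white noise at the parametric rate, under moment and rank conditions.

## 1 Introduction

Spike-triggered methods are useful because they separate the estimation of filters from the estimation of nonlinearities. With Gaussian white noise, the spike-triggered average (STA) of an LN neuron is proportional to its filter, and the spike-triggered covariance gives similar access to a multi-dimensional feature space [1–4]. However, STC eigenvectors need not correspond to anything in the circuit. Many visual neurons are better described as pooling nonlinear subunits [5, 6], and much effort has gone into recovering those subunits from spikes [6–9].

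Wu, Park and Pillow [10] pointed out that LN-LN models lack a theory of moment-based estimation like the one for LN models. They supplied one for quadratic subunits and an exponential output, where filters and pooling weights follow from a convolutional decomposition of the STA and STC. In their simulations the method tolerated a soft-rectifying output but degraded for sigmoidal subunits. This leaves a basic question. Could higher moments, or better chosen spike-triggered statistics, recover the subunits without knowledge of their nonlinearity?

Existing theory does not decide this. With a linear output, third moments recover linearly independent filters under a non-degeneracy condition [11]. Guarantees for convolutional networks [12, 13] and for retina-like circuits [14] assume a linear output and a specified activation. Methods that leave the nonlinearities arbitrary recover a span of filters [15], as in the recent convolutional estimator of Yang *et al* [16]. In those index models nothing finer than the span is defined. In a subunit model the individual filters are well defined, and the question is whether a finite summary of the data retains them.

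We answer this question with three results.

- For rectifying outputs, and for exponential outputs with a *rigid* (suitably overcomplete) bank, any hypothesized filters and generic weights can reproduce any finite summary of any positive rate on the same subspace (Theorem 1).
- For analytic outputs, a local form of this ambiguity occurs arbitrarily near any given nonlinearity of moderate growth. For white-noise moments it also extends to exponential outputs with generic independent subunits. Thus no higher moment removes the local ambiguity left by the STC (Theorem 2 and Corollary 1).
- For exponential outputs with independent subunits, reweighting the stimuli makes spike-triggered analysis exact for every non-quadratic continuous nonlinearity, subject to moment and rank conditions (Theorem 3).

Our main construction combines rapidly oscillating functions in the manner of Young [17] with a device like Strassen's degenerations of tensors [18]. Its consequence for testing parallels the hardness theorem of Shah and Peters for conditional independence [19]. The reweighted estimator builds on independent component analysis (ICA) by generating functions [20, 21]. ICA was applied to spike-triggered ensembles in [22].

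## 2 Subunit Model

The stimulus $\mathbf x\in\mathbb R^d$ has an everywhere positive density $p$. A model with $n\ge2$ subunits is given by

$$\lambda_{\theta,f}(\mathbf x)=g\Big(\sum_{j=1}^n w_j\,f(\mathbf a_j\cdot\mathbf x)\Big),\qquad y\,|\,\mathbf x\sim\mathrm{Poiss}(\lambda_{\theta,f}(\mathbf x)). \tag{1}$$

The filters $\mathbf a_j$ are the rows of a matrix $A$, and $\theta=(A,\mathbf w)$. We write $V=V(\theta)$ for the span of the filters. The *spike-triggered ensemble* is the distribution with density proportional to $\lambda p$. We take $g$ to be known and $f$ to be shared by all subunits, which only strengthens our negative results.

In the *convolutional* model there are $m$ filters $\mathbf k_1,\dots,\mathbf k_m$, each covering $d_k$ positions and $T$ time lags. The $\mathbf a_j$ are their shifts to $d_w$ consecutive positions, so $n=md_w$ and $d=T(d_k+d_w-1)$.

**Assumption 1.** *The $\mathbf a_j$ are distinct and nonzero. The $w_j$ are distinct and nonzero, and their sum is nonzero.*

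We call $g\not\equiv0$ *rectifying* if it is continuous, nonnegative, nondecreasing, strictly increasing where positive, and

$$e^{-\gamma u}g(u)\to0\quad\text{as }u\to\pm\infty,\quad\text{for some }\gamma>0. \tag{2}$$

Examples are the rectifier and its powers, the soft-rectifier $\log(1+e^u)$, and the logistic and probit functions.

We call $A$ *rigid* if the only $n\times n$ matrices with entries in $\{0,1\}$ that map its column space into itself are $0$ and $I$. We distinguish three cases:

- **(a)** $g$ is rectifying.
- **(b)** $g=\exp$ and $A$ is rigid.
- **(c)** $g=\exp$ and the $\mathbf a_j$ are linearly independent.

The next statement, proved in the appendix, places convolutional banks in this scheme.

**Proposition.** *Let $d_k\ge2$. For almost every choice of convolutional filters and weights, Assumption 1 holds, and so do the following.*

1. *If $m\le T$, the $\mathbf a_j$ are linearly independent and $(AA^\top)^{-1}$ has no zero entry. Another bank of the same size has the same $V$ exactly when its unshifted filters have the same span.*
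2. *If $m>T$ and $d_w>T(d_k-1)$, then $A$ is rigid and $V=\mathbb R^d$.*

## 3 Estimators for Subunit Model

**Moment-based Estimators**

A *summary* is a measurable function $\psi:\mathbb R^d\to\mathbb R^M$ with $\mathbb E|\psi(\mathbf x)|<\infty$. One pass through $N$ time bins gives $N^{-1}\sum_t y_t\psi(\mathbf x_t)$, whose limit is

$$S(\theta,f)=\mathbb E[y\,\psi(\mathbf x)]=\int_V\lambda_{\theta,f}\,\phi,\qquad \phi(\mathbf v)=\int_{V^\perp}(\psi p)(\mathbf v+\mathbf v')\,d\mathbf v'. \tag{3}$$

Monomials of degree at most two give the statistics used in [10].

A linear relation among the components of $\phi$ is inherited by $S$ for every rate that depends only on the projection onto $V$. When comparing such rates we therefore discard redundant components, and **assume that the components of $\phi$ are linearly independent in $L^1(V)$**.

**Subspace Estimator**

For $\mathbf x\sim\mathcal N(0,I)$, define

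$$C=\mathbb E[y(\mathbf x\mathbf x^\top-I)]. \tag{4}$$

The component of $\mathbf x$ in $V^\perp$ is independent of $y$ and of the component in $V$, jointly. Hence the range of $C$ lies in $V$, and it equals $V$ when $C$ is nonsingular on $V$ [3, 15].

**Reweighted STC Estimator**

Again let $\mathbf x\sim\mathcal N(0,I)$. Fix $c>0$, and let $\mathcal B$ be the compact set of $n\times d$ matrices $B$ with unit rows and $BB^\top\succeq(2/c)I$. For $\zeta\in\mathbb R^n$ put

$$\rho_{B,\zeta}(\mathbf x)=\exp\Big(\tfrac12\mathbf s^\top\big[(BB^\top)^{-1}-cI\big]\mathbf s+\zeta\cdot\mathbf s\Big),\qquad\mathbf s=B\mathbf x. \tag{5}$$

This weight makes the candidate subunit inputs independent in the raw stimulus ensemble. Let $\Lambda_{B,\zeta}$ be the covariance of $\mathbf s$ under the normalized weights $y\rho_{B,\zeta}$, and let $\Pi_B$ project onto the row span of $B$. Using Frobenius norms, define

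$$D(B)=\sup_{|\zeta|\le1}\big\|\operatorname{offdiag}\Lambda_{B,\zeta}\big\|+\|C(I-\Pi_B)\|. \tag{6}$$

The estimator $\hat B$ minimizes the empirical version $\hat D$ over $\mathcal B$.

## 4 Identifiability

The full rate function does determine the individual subunit directions, by a standard argument for ridge functions [23]. Suppose that $g$ is injective, the $\mathbf a_j$ are pairwise non-parallel, the weights are nonzero, and $f$ is continuous and not a polynomial. Suppose another model has the same rate but no filter parallel to $\mathbf a_j$. Apply $g^{-1}$. For each of the other $2n-1$ filters, differentiate in a direction orthogonal to it but not to $\mathbf a_j$. This leaves $f^{(2n-1)}=0$ as a distribution, a contradiction. We now ask how much of this information a summary keeps.

### 4.1 Identifiability with an Unrestricted Nonlinearity

**Theorem 1.** *Let $\theta$ satisfy Assumption 1, in case (a) or (b). Let $\lambda^*$ be any positive rate with finite mean that depends on $\mathbf x$ only through its projection onto $V(\theta)$.*

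1. *For every summary with $\mathbb E[\lambda^*|\psi|]<\infty$, there are a bounded smooth $f$ and a gain $\alpha>0$ such that $\alpha S(\theta,f)=\mathbb E[\lambda^*\psi]$ exactly.*
2. *Consider any test based on a fixed number of independent draws from the spike-triggered ensemble. If it rejects with probability at most $\beta$ under $(\theta,f)$ for every bounded smooth $f$ with nonzero rate, then it rejects with probability at most $\beta$ under $\lambda^*$.*

The gain cancels on dividing by the spike count, and in case (b) it can be absorbed into $f$.

Part 1 also covers adaptive procedures that request finitely many exact averages over the spike-triggered ensemble. Run the procedure on $\lambda^*$, and apply the theorem to its list of requests together with the constant function. The resulting model gives the same answers. When $V=\mathbb R^d$, the rate $\lambda^*$ need have no relation to $\theta$ at all.

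The proof uses one shared nonlinearity to confine spiking to prescribed regions of stimulus space. Weak convergence below means convergence of integrals against every function in $L^1(V)$.

**Definition.** Disjoint sets $Q_1,\dots,Q_K\subset V$ are *realizable* if the following holds for every $\epsilon>0$ and every bounded set of $\tau\in\mathbb R^K$. There are $\alpha>0$ and a uniformly bounded sequence of families

$$f^\nu_\tau=f^\nu_0+\sum_\ell\tau_\ell h^\nu_\ell,\qquad f_0^\nu\in C^\infty,\quad h_\ell^\nu\in C_c^\infty,$$

such that $\alpha\lambda_{\theta,f^\nu_\tau}$ converges weakly as $\nu\to\infty$, uniformly in $\tau$, to a function within $\epsilon$ of $\sum_\ell g(\tau_\ell)1_{Q_\ell}$ in the supremum norm.

Given distinct numbers $t_{j\ell}$, with $j\le n$ and $\ell\le K$, let $I_{j\ell}$ be disjoint open intervals of radius $\eta$ about them. Put

$$Q_\ell=\{\mathbf x\in V:\mathbf a_j\cdot\mathbf x\in I_{j\ell}\text{ for all }j\},$$

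$$Q'_\ell=\Big\{\mathbf x\in V:\mathbf a_1\cdot\mathbf x\in I_{1\ell},\ \ \mathbf a_j\cdot\mathbf x\in\bigcup_{\ell'}I_{j\ell'}\text{ for }j\ge2\Big\}. \tag{7}$$

**Lemma 1.** *Suppose Assumption 1 holds.*

1. *If $g$ is rectifying, the $Q_\ell$ are realizable.*
2. *If $g=\exp$, the $Q'_\ell$ are realizable.*
3. *If $g=\exp$ and $A$ is rigid, then for almost every $(\mathbf x_1,\dots,\mathbf x_K)\in V^K$, the $Q_\ell$ with $t_{j\ell}=\mathbf a_j\cdot\mathbf x_\ell$ are realizable for all small $\eta$.*

*Proof.* It suffices to construct step functions. Mollifying the $\nu$-th family so that it changes only on a set of length $2^{-\nu}$ preserves the bounds and weak limits.

*Parts 1 and 2.* In part 1, rescale $f$ and the argument of $g$ so that $\gamma=1$. In both parts $\tilde g(u)=e^{-u}g(u)$ is then bounded.

Take $\omega_1,\dots,\omega_{n-1}$ linearly independent over $\mathbb Q$, and let $\omega_n=-\sum_{j<n}\omega_j$. For integers $\ell_j$,

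$$\sum_j\ell_j\omega_j=0\iff\ell_1=\dots=\ell_n. \tag{8}$$

For large $H$, define levels and probabilities

$$z_{j\ell}=H^2w_j+\frac{H\ell\omega_j+\tau_\ell1_{\{j=1\}}}{w_j},\qquad\pi_{j\ell}=\exp\big(-\tfrac12H^2w_j^2-H\ell\omega_j\big)<1. \tag{9}$$

Cut the line into bins of length $1/\nu$, each carrying an independent uniform variable on $[0,1]$. Mark a point of $I_{j\ell}$ if its bin's variable is below $\pi_{j\ell}$. Let $f^\nu_\tau$ equal $z_{j\ell}$ on the marked part of $I_{j\ell}$ and zero on unmarked points, plus the constant $-H^2|\mathbf w|^2/\sum_jw_j$ everywhere.

We first find the weak limit for fixed $H$. For $\sigma\subseteq\{1,\dots,n\}$, let $X^\nu_\sigma(\mathbf x)$ indicate that the marked inputs $\mathbf a_i\cdot\mathbf x$ are exactly those with $i\in\sigma$. Let $\bar X_\sigma(\mathbf x)$ be the probability of this event if the inputs are marked independently.

For almost every $(\mathbf x,\mathbf x')$, the $2n$ inputs are distinct and eventually lie in different bins. The values of $X^\nu_\sigma-\bar X_\sigma$ at $\mathbf x$ and $\mathbf x'$ are then independent and centered. By dominated convergence,

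$$\mathbb E\Big(\int_V(X_\sigma^\nu-\bar X_\sigma)\,q\Big)^2\to0\qquad\text{for every }q\in L^1(V).$$

Since $L^1(V)$ is separable, some realization of the marks gives $X^\nu_\sigma\to\bar X_\sigma$ weakly for all $\sigma$, along a subsequence. The rate depends on $\mathbf x$ only through $\sigma$ and the intervals containing the inputs, and there are finitely many such combinations. So the rate converges weakly, uniformly in bounded $\tau$, to

$$\bar\lambda(\mathbf x)=\mathbb E\,g(u),\qquad u=\sum_iw_iZ_i-H^2|\mathbf w|^2.$$

Here the $Z_i$ are independent. If $\mathbf a_i\cdot\mathbf x\in I_{j\ell}$, then $Z_i=z_{j\ell}$ with probability $\pi_{j\ell}$. In all other events $Z_i=0$.

Now let $\alpha=e^{H^2|\mathbf w|^2/2}$. Summing over the at most $2^n$ outcomes $\mathbf z$ gives

$$\alpha\bar\lambda(\mathbf x)=\sum_{\mathbf z}\tilde g(u)\prod_i\Big[\Pr(Z_i=z_i)\,e^{w_iz_i-H^2w_i^2/2}\Big]. \tag{10}$$

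By (9), the $i$-th bracket takes one of three forms:

- If $z_i=0$, it is at most $e^{-H^2w_i^2/2}$.
- If $z_i=z_{j\ell}$ with $j\ne i$, it equals $\exp\big(-\frac12H^2(w_i-w_j)^2+O(H)\big)$.
- If $z_i=z_{i\ell}$, it equals $e^{\tau_\ell}$ for $i=1$, and $1$ for $i>1$.

As $H\to\infty$, a term can therefore survive only if $\mathbf a_i\cdot\mathbf x\in I_{i\ell_i}$ and $z_i=z_{i\ell_i}$ for every $i$. That term equals

$$e^{\tau_{\ell_1}}\,\tilde g\Big(H\sum_i\ell_i\omega_i+\tau_{\ell_1}\Big).$$

For rectifying $g$, it tends to zero by (2) and (8) unless all $\ell_i$ equal some $\ell$, in which case it is $g(\tau_\ell)$. For $g=\exp$ it is always $e^{\tau_{\ell_1}}$. All these limits are uniform in $\mathbf x$ and bounded $\tau$, which proves parts 1 and 2.

*Part 3.* The $t_{j\ell}$ are distinct for almost every tuple. A vector in $\mathbb R^n$ whose entries all belong to $\{t_{j\ell}\}$ has the form $\sum_\ell G_\ell A\mathbf x_\ell$. Here the $G_\ell$ are $0/1$ matrices whose sum has a single $1$ in each row and zeros elsewhere.

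For each of these finitely many patterns, the tuples for which this vector lies in the column space of $A$ form a subspace of $V^K$. That subspace is proper unless every $G_\ell$ preserves the column space. By rigidity, this happens only if one $G_\ell$ is $I$ and the others vanish.

For almost every tuple, all other patterns thus lie at a positive distance from the column space. So for small $\eta$, if every input $\mathbf a_i\cdot\mathbf x$ lies in one of the intervals, then $\mathbf x\in\bigcup_\ell Q_\ell$.

Let $f_\tau$ equal $\operatorname{sgn}(w_j)(H+\tau_\ell)/\|\mathbf w\|_1$ on $I_{j\ell}$ and zero elsewhere, plus the constant $-H/\sum_jw_j$. The log rate is $\tau_\ell$ on $Q_\ell$. Outside these sets at least one input misses all the intervals, so the log rate is at most

$$\Big(1-\frac{\min_j|w_j|}{\|\mathbf w\|_1}\Big)(H+\|\tau\|_\infty)-H,$$

which tends to $-\infty$ as $H\to\infty$. $\square$

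**Lemma 2.** *Suppose $Q_1,\dots,Q_K$ are any realizable sets, and the vectors $\mathbf v_\ell=\int_{Q_\ell}\phi$ span $\mathbb R^M$. Let $S^*=\sum_\ell c_\ell\mathbf v_\ell$ with all $c_\ell>0$. Then for some family $f_\tau$ as in the definition and some $\alpha>0$, the image of $\tau\mapsto\alpha S(\theta,f_\tau)$ contains a neighborhood of $S^*$.*

*Proof.* Rescaling $S^*$ only changes $\alpha$, so assume $c_\ell<\sup g$. Let $R$ be a right inverse of the matrix with columns $\mathbf v_\ell$. On a small ball $|\mathbf s|\le\epsilon$, the map $\tau_\ell(\mathbf s)=g^{-1}(c_\ell+(R\mathbf s)_\ell)$ is continuous, and

$$\sum_\ell g(\tau_\ell(\mathbf s))\,\mathbf v_\ell=S^*+\mathbf s.$$

Realizability gives a family with $|\alpha S(\theta,f_{\tau(\mathbf s)})-S^*-\mathbf s|\le\epsilon/2$ on this ball. By Brouwer's fixed point theorem, the image contains the ball of radius $\epsilon/2$ about $S^*$. $\square$

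*Proof of Theorem 1.* Draw $\mathbf x_1,\mathbf x_2,\dots$ independently from the spike-triggered ensemble of $\lambda^*$, projected onto $V$. This law has a positive density. Put $t_{j\ell}=\mathbf a_j\cdot\mathbf x_\ell$, so that $Q_\ell=\mathbf x_\ell+\eta Q$ for a fixed bounded open set $Q\subset V$. Almost surely:

- for every $K$, the sets $Q_1,\dots,Q_K$ are realizable for small $\eta$;
- each $\mathbf x_\ell$ is a Lebesgue point of $\phi$;
- the $\phi(\mathbf x_\ell)$ are dense in the essential range of $\phi$.

*Part 1.* The vector $S^*=\int_V\lambda^*\phi$ is interior to the convex cone generated by the $\phi(\mathbf x_\ell)$. Otherwise some $\xi\ne0$ would satisfy $\xi\cdot\phi\ge0$ almost everywhere and $\xi\cdot S^*\le0$. Since $\lambda^*>0$, this forces $\xi\cdot\phi=0$, contrary to linear independence.

Hence, for some $K$, the vectors $\phi(\mathbf x_1),\dots,\phi(\mathbf x_K)$ span $\mathbb R^M$, and $S^*$ is a strictly positive combination of them. Both properties survive small perturbations. Since $\mathbf v_\ell/\operatorname{vol}(Q_\ell)\to\phi(\mathbf x_\ell)$ as $\eta\to0$, Lemma 2 applies.

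*Part 2.* Let the test use $N$ draws. The conditional law of a stimulus given its projection onto $V$ is the same in all the ensembles considered. We may therefore regard the test as a function $\delta:V^N\to[0,1]$.

Choose $g(\tau_\ell)$ inversely proportional to the stimulus probability of $Q_\ell$. Bounded weak convergence passes to $N$-fold tensor products, because sums of product functions are dense in $L^1(V^N)$. By realizability, $\delta$ has mean at most $\beta$ under $N$ draws from the equal mixture of the stimulus laws conditioned on $Q_1,\dots,Q_K$.

Keep only the terms in which the $N$ cells are different, and let $\eta\to0$. Lebesgue differentiation gives, almost surely,

$$K^{-N}\sum_{\ell_1,\dots,\ell_N\text{ distinct}}\delta(\mathbf x_{\ell_1},\dots,\mathbf x_{\ell_N})\le\beta.$$

Take expectations and let $K\to\infty$. $\square$

### 4.2 Identifiability Near a Given Nonlinearity

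The nonlinearities in Theorem 1 are extremely irregular, and in case (a) they produce very low firing rates. We now show that a local ambiguity remains next to any reasonable nonlinearity $f_0$, with no gain factor.

**Assumption 2.** *The function $g$ extends holomorphically to a strip around the real axis, where $|g(z)|=O(e^{\kappa|z|})$ for some $\kappa>0$. The function $f_0$ is continuous and $\mathbb E[|\psi|e^{\kappa F}]<\infty$, where $F(\mathbf x)$ is the supremum of $\sum_j|w'_jf_0(\mathbf a'_j\cdot\mathbf x)|$ over $\theta'$ in some neighborhood of $\theta$.*

For Gaussian stimuli and polynomial $\psi$, this holds for soft-rectifier, logistic and probit outputs if $f_0$ grows at most quadratically. For the exponential it holds under linear growth, or under quadratic growth with small enough weights.

**Assumption 3** (used only in case (c)). *The stimulus is $\mathcal N(0,I)$, the summary is polynomial, and $J=(AA^\top)^{-1}$ has no zero entry.*

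We say that a property holds for *generic* $f$ if, for each $s\ge0$, it holds on an open dense subset of $f_0+C_c^\infty$ in the $C^s$ norm.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, in case (a), in case (b), or in case (c) with Assumption 3. Then for generic $f$ there are $h_1,\dots,h_M\in C_c^\infty$ and continuous coefficients $c_i(\theta')$, with $c_i(\theta)=0$, such that*

$$S\Big(\theta',\,f+\sum_ic_i(\theta')h_i\Big)=S(\theta,f) \tag{11}$$

*for every $\theta'$ near $\theta$ with $V(\theta')=V(\theta)$.*

All perturbations here have compact support. So if $f_0$ is smooth with $f_0'>0$ or $f_0''>0$, both nonlinearities in (11) can be taken to share that property. In cases (a) and (b), the summary may even have been designed with knowledge of the true $\theta$. Any estimator that is a continuous function of the empirical summary has the same limit for all the models in (11).

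*Proof.* With $u=\sum_jw_jf(\mathbf a_j\cdot\mathbf x)$, the derivative of $S$ with respect to $f$ is

$$L_fh=\mathbb E\Big[\psi\,g'(u)\sum_jw_jh(\mathbf a_j\cdot\mathbf x)\Big]. \tag{12}$$

Cauchy's estimate gives $g'$ the same growth bound as $g$ on a narrower strip. Assumption 2 therefore dominates these integrals whenever $|f|\le|f_0|+\text{const}$.

Call $f$ *regular* if $\Delta(f)=\det[L_fh_1,\dots,L_fh_M]\ne0$ for some $h_1,\dots,h_M\in C_c^\infty$. This condition is open in the supremum norm. It implies (11) by the implicit function theorem with continuous parameter $\theta'$. It remains to prove that regular functions are dense.

*Step 1: some bounded smooth function is regular.* It suffices to find realizable sets on which the integrals of $\phi$ span $\mathbb R^M$. By Lemma 2, the smooth map $\tau\mapsto S(\theta,f_\tau)$ then has an image with nonempty interior. By Sard's theorem, it has rank $M$ somewhere.

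In cases (a) and (b), the proof of Theorem 1 with $\lambda^*=1$ supplies such sets.

In case (c), use coordinates $\mathbf s=A\mathbf x$ on $V$. For $\xi\ne0$,

$$\xi\cdot\phi(\mathbf s)=P_\xi(\mathbf s)\,e^{-\mathbf s^\top J\mathbf s/2},$$

where $P_\xi$ is a nonzero polynomial of degree at most $r=\deg\psi$. Let $K=\max(M,r+1)$. Because $J_{1j}\ne0$, we can choose distinct $t_{j\ell}$, for $j\ge2$, such that $\zeta\mapsto\sum_{j\ge2}J_{1j}\zeta_j$ is injective on the grid $\mathcal Z=\prod_{j\ge2}\{t_{j1},\dots,t_{jK}\}$.

Put $\Gamma(t)=\sum_{\zeta\in\mathcal Z}\phi(t,\zeta)$. For some constants $b_\zeta>0$,

$$\xi\cdot\Gamma(t)=e^{-J_{11}t^2/2}\sum_{\zeta\in\mathcal Z}b_\zeta\,P_\xi(t,\zeta)\,e^{-t\sum_{j\ge2}J_{1j}\zeta_j}. \tag{13}$$

Distinct exponentials are linearly independent over the polynomials. If (13) vanished identically, $P_\xi$ would vanish on $\mathbb R\times\mathcal Z$, and hence everywhere since $K>r$. So the values of $\Gamma$ span $\mathbb R^M$.

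By continuity we can choose $t_{11},\dots,t_{1K}$, distinct from each other and from the earlier points, such that the $\Gamma(t_{1\ell})$ span. As $\eta\to0$, the vector $\eta^{-n}\int_{Q'_\ell}\phi$ tends to a positive multiple of $\Gamma(t_{1\ell})$. By Lemma 1, the $Q'_\ell$ are the required sets.

*Step 2: transfer to $f_0$.* Let $f_1$ be bounded, smooth and regular, and fix its directions $h_i$. Take smooth compactly supported cutoffs $0\le\chi_\nu\le1$ tending pointwise to one. Take smooth functions $\tilde f_\nu$ with $|\tilde f_\nu-f_0|\le1/\nu$.

The functions $f_0+\chi_\nu(f_1-\tilde f_\nu)$ converge pointwise to $f_1$ and are bounded in absolute value by $|f_0|+\text{const}$. By dominated convergence, $\Delta(f_0+h)\ne0$ for some $h\in C_c^\infty$.

By Assumption 2, $\epsilon\mapsto\Delta(f_0+\epsilon h)$ is real analytic on $\mathbb R$. It is nonzero at $\epsilon=1$, so it is nonzero for all small $\epsilon\ne0$. The same argument starts from any element of $f_0+C_c^\infty$, which proves density. $\square$

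**Corollary 1.** *In the setting of Theorem 2, let $\mathbf x\sim\mathcal N(0,I)$, and let $\psi$ list all monomials of degree at most $r$, for any $r\ge2$. For generic $f$, the following holds for all $\theta'$ near $\theta$ with $\operatorname{rank}A'=\operatorname{rank}A$:*

$$\text{some nonlinearity gives }\theta'\text{ the same moments as }(\theta,f)\iff V(\theta')=V(\theta).$$

*Proof.* The restriction $C|_V$ is a linear function of $S$. This function maps onto the symmetric matrices, because the corresponding quadratic polynomials on $V$ are linearly independent. We can therefore move the regular function $f_1$ slightly so that $\det C|_V\ne0$.

Apply Step 2 to the product $\Delta\cdot\det C|_V$. It shows that a generic $f$ is regular and has $\operatorname{range}C=V(\theta)$. Equal moments then force $V(\theta)\subseteq V(\theta')$, and equal ranks give equality. The converse is Theorem 2. $\square$

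### 4.3 Identifiability for Independent Subunits with Exponential Output

In case (c), polynomial moments fail, but the weights (5) succeed. Here each subunit may have its own nonlinearity, which absorbs its weight and the length of its filter.

**Theorem 3.** *Let $\mathbf x\sim\mathcal N(0,I)$ and $\lambda=\exp\sum_jf_j(\mathbf a_j\cdot\mathbf x)$, where $A$ has unit rows and $AA^\top\succ(2/c)I$. Suppose that each $f_j$ is continuous and is not a polynomial of degree at most two. Suppose also that $\mathbb E[y^2(1+|\mathbf x|^4)]<\infty$ and $\operatorname{rank}C=n$.*

*Then, up to the order and signs of rows, $A$ is the only zero of $D$ in $\mathcal B$, and $N$ independent time bins give $\hat B=A+O_P(N^{-1/2})$.*

*Proof. Zeros of $D$.* The second term of (6) vanishes exactly when the rows of $B$ span $V$. In that case, under the weights $y\rho_{B,0}$, the vector $\mathbf s'=B\mathbf x$ has density proportional to $\lambda e^{-c|\mathbf s'|^2/2}$. Its cumulant generating function $\mathcal K_B$ is finite and analytic on $\mathbb R^n$, and $\Lambda_{B,\zeta}=\nabla^2\mathcal K_B(\zeta)$.

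The first term therefore vanishes exactly when the $s_i'$ are independent, that is, when $\log\lambda$ is additive in them. This holds for $B=A$.

Conversely, suppose it holds for $B$, and write $\mathbf s=A\mathbf x=R\mathbf s'$. For $i\ne l$, the mixed derivative in $s'_i$ and $s'_l$ gives

$$\sum_jR_{ji}R_{jl}f_j''(s_j)=0$$

as a distribution. Differentiating in $s_j$ gives $R_{ji}R_{jl}f_j'''=0$. So each row of the invertible matrix $R$ has one nonzero entry. The unit norms make $R$ a signed permutation.

*Linear growth of $D$.* The pair of quantities inside the norms in (6) is continuously differentiable in $B$, uniformly in $|\zeta|\le1$. We show that its derivative at $A$ is injective on directions that preserve the row norms.

Write such a direction as $XA+Y$ with $YA^\top=0$, and suppose the derivative vanishes on it. The derivative of $C(I-\Pi_B)$ is $-CA^\top(AA^\top)^{-1}Y$. Since $C$ is injective on $V$, we get $Y=0$.

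Along $B=(I+\epsilon X)A$, up to a factor that does not depend on $\zeta$,

$$e^{\mathcal K_B(\zeta)}\propto\int\exp\Big(\sum_jf_j(s_j)-\tfrac c2|\mathbf s+\epsilon X\mathbf s|^2+\zeta\cdot(\mathbf s+\epsilon X\mathbf s)\Big)d\mathbf s.$$

At $\epsilon=0$ the normalized integrand is a product density. Denote its means by $\mu_j(\zeta_j)$ and its variances by $v_j=\mu_j'>0$. Up to terms additive in the $\zeta_j$, the derivative of $\mathcal K_B$ is $\sum_{i\ne j}X_{ij}(\zeta_i-c\mu_i)\mu_j$. Its mixed derivatives must vanish. Dividing them by $v_iv_j$ gives

$$X_{ij}\Big(\frac1{v_i(\zeta_i)}-c\Big)+X_{ji}\Big(\frac1{v_j(\zeta_j)}-c\Big)=0\qquad(i\ne j,\ |\zeta|\le1). \tag{14}$$

No $v_i$ is constant on an interval, since that would make its marginal Gaussian and $f_i$ quadratic. Hence $X$ is diagonal, and the row norm constraint gives $X=0$.

By injectivity and compactness, $D(B)$ is at least a positive constant times the distance from $B$ to the signed row permutations of $A$.

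*Sampling error.* On $\mathcal B$, and for $|\zeta|\le1$, we have $\rho_{B,\zeta}\le e^{-c|B\mathbf x|^2/4+|B\mathbf x|}$. So the weighted moments of order at most two have summands that are Lipschitz in $(B,\zeta)$, with constant $O(y(1+|\mathbf x|))$.

A Lipschitz family with a bounded finite-dimensional parameter set and square-integrable envelope and Lipschitz constant is Donsker [24, Example 19.7]. Its empirical means thus have uniform error $O_P(N^{-1/2})$. The normalizers $\mathbb E[y\rho_{B,\zeta}]$ are bounded away from zero, and $\hat C-C=O_P(N^{-1/2})$. Therefore

$$D(\hat B)\le2\sup_{\mathcal B}|\hat D-D|=O_P(N^{-1/2}),$$

and linear growth completes the proof. $\square$

The conclusion of Theorem 1 thus fails in case (c) under white noise. No choice of $f$ matches a neuron whose reweighted STC at the hypothesized filters is not diagonal.

## 5 Application to Convolutional Models

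Combining the Proposition with Corollary 1 gives the table below. It assumes Gaussian white noise, $d_k\ge2$, almost any filters and weights, a rectifying or exponential output, Assumption 2, and generic $f$. The entries are the same for every moment order $r\ge2$.

| Subunit types | Determined by the moments | Locally unconstrained |
|---|---|---|
| $m=1$ | the filter, up to scale | all pooling weights |
| $2\le m\le T$ | the span of $\mathbf k_1,\dots,\mathbf k_m$ | all mixing of the filters, and all weights |
| $m>T$, $d_w>T(d_k-1)$ | nothing, locally | all filters and all weights |

The first row covers the architecture simulated in [10]. Its filter can be recovered for a generic subunit nonlinearity by linear algebra: up to scale, it is the only vector in the range of $C$ supported on the first $d_k$ positions. This is a form of the subspace method for blind channel identification [25].

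The second row covers the two-type spatiotemporal architecture fitted to V1 in [10], although our theorems do not cover the binary stimuli used there. When $f$ is unknown, moments do not fix the separation into excitatory and suppressive filters. With an exponential output, Theorem 3 recovers it.

For purely spatial filters ($T=1$) with $d_w\ge d_k$, the last row already applies to two subunit types.

## 6 Conclusion

We have shown that, for generic parameters and the standard analytic output nonlinearities, white-noise moments of any fixed order leave the same local ambiguity about a subunit model as the STC does. For rectifying outputs, and for exponential outputs with rigid banks, no other finite spike-triggered summary removes it. In these cases, consistent recovery of the subunits from spike-triggered averages requires either a restriction on the nonlinearity, such as the quadratic form in [10], or a summary that grows with the data. Exponential outputs with independent subunits are an exception, because reweighting turns the problem into ICA.

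Several questions remain. Theorem 2 does not quantify the neighborhood of indistinguishable parameters, which may shrink quickly with the size of the summary under a smoothness bound on $f$. Exponential outputs with banks that are neither independent nor rigid are not classified. Finally, Theorem 3 is a statistical guarantee only: its objective is non-convex, and its constants may grow rapidly with the number of subunits.

## 7 Appendix

We prove the Proposition. Assumption 1 excludes only finitely many proper linear subspaces.

Write each filter as a vector $\mathbf k_\mu(z)$ of $T$ polynomials of degree less than $d_k$. Its shifts are $z^i\mathbf k_\mu(z)$ for $0\le i<d_w$. A *relation*, meaning an element of $\ker A^\top$, is a list of polynomials $c_\mu$ of degree less than $d_w$ with $\sum_\mu c_\mu\mathbf k_\mu=0$. We repeatedly use the fact that a nonzero polynomial in the filter entries vanishes only on a null set.

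### 7.1 Independent Banks

Let $m\le T$. For almost every bank, the coefficients of $z^{d_k-1}$ in the $m$ filters are linearly independent in $\mathbb R^T$. For any nonzero list $(c_\mu)$, the sum $\sum_\mu c_\mu\mathbf k_\mu$ then has degree exactly $d_k-1+\max_\mu\deg c_\mu$.

So there are no nonzero relations, and the elements of $V$ of degree less than $d_k$ are exactly the combinations of unshifted filters. A bank with the same $V$ has its filters in this span. They must fill it, since $\dim V=md_w$. The converse is immediate.

For the claim about $(AA^\top)^{-1}$, one example suffices, because the cofactors are polynomials. Take $\mathbf k_\mu=(1-z)\mathbf b_\mu$, where the $\mathbf b_\mu\in\mathbb R^T$ are independent and their inverse Gram matrix has no zero entry. Then $AA^\top$ is the Kronecker product of their Gram matrix with the tridiagonal matrix $(-1,2,-1)$. The inverse of the latter has all entries positive.

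### 7.2 Overcomplete Banks

Let $m>T$ and $d_w>T(d_k-1)$.

*Span.* Take

$$\mathbf k_1=\mathbf e_1,\qquad\mathbf k_\mu=z^{d_k-1}\mathbf e_{\mu-1}+\mathbf e_\mu\ \ (2\le\mu\le T),\qquad\mathbf k_{T+1}=z^{d_k-1}\mathbf e_T.$$

The relations among these filters are given by $c_\mu=-z^{d_k-1}c_{\mu+1}$, and form a space of dimension $d_w-T(d_k-1)$. Their shifts therefore have rank $(T+1)d_w-d_w+T(d_k-1)=d$. Hence $V=\mathbb R^d$ for almost every bank.

*Rigidity.* A matrix preserves the column space of $A$ exactly when its transpose preserves the relations. There are finitely many $0/1$ matrices. It therefore suffices to show that a fixed matrix $G$ is scalar if it preserves the relations for a set of banks of positive measure.

For any set $\Omega$ of $T+1$ types and $0\le i<d_w-T(d_k-1)$, Cramer's rule gives a relation

$$c_\mu=\pm z^i\det(\mathbf k_\nu)_{\nu\in\Omega\setminus\{\mu\}}\quad(\mu\in\Omega),\qquad c_\mu=0\quad(\mu\notin\Omega).$$

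The equation $\sum_\mu(G\mathbf c)_\mu\mathbf k_\mu=0$ is polynomial in the filter entries and holds on a set of positive measure. It thus holds for all filters.

Fix types $\mu\ne\nu$ and a set $\Omega$ containing both. Put $\mathbf k_\mu=q_1\mathbf e_1$ and $\mathbf k_\nu=q_2\mathbf e_1$, where $q_1,q_2$ are polynomials of degree less than $d_k$. Let the other filters in $\Omega$ be monomials times $\mathbf e_2,\dots,\mathbf e_T$, and let those outside $\Omega$ be zero.

Up to sign, the relation is now $c_\mu=z^sq_2$, $c_\nu=-z^sq_1$, with all other entries zero. By varying $i$ and the monomials, $s$ takes every value from $0$ to $d_w-d_k$. In terms of the blocks of $G$, the $\mathbf e_1$ component of the equation reads

$$q_1\big[G_{\mu\mu}(z^sq_2)-G_{\mu\nu}(z^sq_1)\big]+q_2\big[G_{\nu\mu}(z^sq_2)-G_{\nu\nu}(z^sq_1)\big]=0. \tag{15}$$

Setting $q_2=0$ gives $G_{\mu\nu}=0$, so $G$ is block diagonal. Setting $q_1=q_2$ shows that all diagonal blocks equal one map $G_0$.

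Finally, take $q_1=z^l$ and $q_2=z^{l+1}$ with $0\le l\le d_k-2$. This gives $G_0(z^{j+1})=zG_0(z^j)$ for $0\le j\le d_w-2$, so $G_0(z^j)=z^jG_0(1)$. Since $G_0(z^{d_w-1})$ has degree less than $d_w$, the polynomial $G_0(1)$ is constant. Therefore $G$ is scalar. $\square$
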